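# A Near-Optimal Privacy-Utility Tradeoff for Every Aggregate Analysis of Peer-Review Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Under open review, the reviews of each paper are public and the identities of their writers are secret. Ding, Shah and Wang proposed using the public reviews to improve privately released statistics, and showed that the natural projection for doing so is NP-hard. Their work leaves open how accurate a private release can be. We answer this question up to logarithmic factors, for every table of public reviews and every collection of statistics that are sums over reviewers. We give a formula for the smallest maximum error achievable under differential privacy, and a mechanism that attains it up to a polylogarithmic factor. For bounded reviewer loads, the mechanism runs in polynomial time. It competes with all private mechanisms, including those that take unlimited time and are tailored to the conference. We also show that adding data-independent noise to sums and then post-processing can lose a polynomial factor, however the post-processing is done.

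## 1 Introduction

Many empirical questions about peer review concern which reviews were written by the same person, and who that person was. How many reviewers are consistently harsh? Do senior reviewers use a wider range of scores? These links are exactly what a conference must protect. Tomkins, Zhang and Heavlin [2] withheld their data because they found no anonymization that also supported accurate aggregate analysis.

Ding, Shah and Wang [1] identified a feature that sets this problem apart. On open platforms the reviews are already public, and only their assignment to reviewers is private. They used the public reviews to post-process a noisy histogram of reviewers' mean scores. They proved that projecting onto the convex hull of the possible answers is NP-hard, and gave an efficient projection that never increases the error. They asked how to release other statistics, and whether designing the noise and the post-processing together would do better.

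We pursue the question behind both: given the public reviews, what is the best possible tradeoff between privacy and accuracy? We allow any $d$ statistics obtained by summing, over the $n$ reviewers, an arbitrary function of the reviewer and the reviews they wrote. We seek one mechanism with four properties.

- **G1.** It is $(\varepsilon,\delta)$-differentially private with respect to who wrote each review.
- **G2.** For each conference and each choice of statistics, its error is close to that of the best private mechanism.
- **G3.** It runs in polynomial time when reviewer loads are bounded.
- **G4.** It reports exactly every statistic that the public data determines.

Our main result (Theorem 4.7) is a mechanism with all four properties. Its maximum error is within a factor $O(\log^7(nd/\delta))$ of optimal, with no further loss as $\varepsilon$ decreases.

We proceed as follows. We first show that noise addition followed by post-processing cannot meet G2. We then show that a linear centering of the statistics and a linear relaxation of the set of assignments capture, up to logarithmic factors, all the help that the public data can give. This yields a lower bound for all private mechanisms. Finally, we design an algorithm that matches the bound without solving any NP-hard problem.

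## 2 Related Work

**Peer review and privacy:** The closest work is [1], whose division into public and private data we adopt. It treats the sorted vector of reviewer means and gives no lower bound on the error. Other work protects reviewers by randomizing the assignment [3] or by delaying posts [4].

**Optimal private query release:** Optimality for each workload has been studied when a dataset is an arbitrary multiset of records [5–8]. The mechanisms of [6, 7] are nearly optimal in average error at every dataset size. Factorization mechanisms are nearly optimal in maximum error for large datasets [9], and have recently been extended to online queries [10, 11].

The lower bounds in that model use the freedom to insert records separately and to repeat them. An assignment has neither freedom. No review can be used twice, and no reviewer's record can change alone. Privacy under public constraints is formalized in [12–14]. We know of no earlier mechanism that is nearly optimal for every workload on a private assignment, even when the assignment is a permutation.

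**Techniques:** Our algorithm builds on private multiplicative weights [15] and the exponential mechanism [16]. Charging privacy to individual records comes from [17–19]. The mechanism PREM [20] combines such charging with a geometrically shrinking active set, as we do. Our factorization uses greedy Gram–Schmidt [21] and a familiar passage from average to worst-case column norms (compare [10]).

The lower bound uses the score form of fingerprinting [22–24]. The centering lemma follows Gromov's idea of averaging over random fillings [25]. Proposition 4.1 adapts the parity obstruction from local privacy [26].

The new steps are the reduction from fractional assignments to disjoint swaps, and a factorization that is recomputed from the hypothesis being privately learned.

## 3 Background and problem setting

### 3.1 Peer review

There are $n$ reviewers. Reviewer $j$ writes $\ell_j$ reviews, where $1\le \ell_j\le\ell$, and each paper has at most $k$ reviews. The public data consists of the reviewers, their loads, and the reviews of each paper. Reviewers and reviews may carry any public attributes. We assume $n\ge10k\ell$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\ell$.

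We call reviewers and reviews *vertices*. A *bundle* $e=(j,T)$ is a reviewer $j$ together with a set $T$ of $\ell_j$ reviews of distinct papers. We also view a bundle as a set of vertices. Let $\mathcal E$ be the set of bundles and $M=|\mathcal E|=O(n^{\ell+1})$.

The private data is an *assignment* $g$, which is a set of $n$ bundles that partitions the vertices. Its indicator vector is $x\in\{0,1\}^{\mathcal E}$.

**Quantity to be released:** A *workload* is any public function $f:\mathcal E\to\mathbb R^d$, given as a table. We wish to release
$$F(g)=\sum_{e\in g}f(e).$$
For example, let $f_i(j,T)$ indicate that the mean weight of $T$ lies in the $i$th bin. This gives the histograms of ratings, miscalibration and subjectivity considered in [1]. Other choices give distributions of score variance, counts of co-reviewed papers, or tables of reviewer attributes against scores.

### 3.2 Privacy

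A *swap* $\sigma$ takes two disjoint bundles and exchanges one review of the first with one review of the second, producing two bundles. The vertices of $\sigma$ are all the vertices of those bundles. We write $F(\sigma)$ for the resulting change in the sum of $f$. Reversing a swap negates $F(\sigma)$.

Two assignments are *neighbors* if they differ by a swap. A mechanism $\mathcal A$ is *$(\varepsilon,\delta)$-private* if, for all neighbors $g,g'$ and all events $S$,
$$\Pr[\mathcal A(g)\in S]\le\exp(\varepsilon)\Pr[\mathcal A(g')\in S]+\delta .$$
This is differential privacy for the smallest changes that preserve the public data, in the spirit of [12]. Throughout,
$$0<\varepsilon\le1,\qquad 0<\delta\le\varepsilon^2/10,\qquad s=1/\varepsilon .$$

### 3.3 Utility (Accuracy)

We want every statistic to be accurate, so we define
$$\operatorname{err}(\mathcal A)=\max_g\big(\mathbb E\|\mathcal A(g)-F(g)\|_\infty^2\big)^{1/2}.$$
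Different accuracy targets for different statistics can be expressed by rescaling the coordinates of $f$.

### 3.4 Goal

Fix the public data, $f$, $\varepsilon$ and $\delta$. Let $\mathrm{Opt}$ be the infimum of $\operatorname{err}(\mathcal A)$ over all $(\varepsilon,\delta)$-private mechanisms, with no limit on running time. Our goal is to characterize $\mathrm{Opt}$ and to approach it efficiently.

## 4 Theoretical Results

All proofs are in the appendix.

### 4.1 Approach

Call a mechanism *noise-adding* if it has two steps. It first computes an $(\varepsilon,\delta)$-private vector $\sum_{e\in g}\phi(e)+Z$, where $\phi$ is any vector-valued function and the law of $Z$ does not depend on $g$. It then post-processes this vector arbitrarily, using the public data. This class includes Laplace or correlated Gaussian noise followed by exact projection onto the convex hull of the possible answers.

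**Proposition 4.1.** *Fix $k$ and $\ell$, and let $\varepsilon=1$ and $\delta=1/n$. For all large $n$ and any public data, there is a workload with $d\le n$ for which $\mathrm{Opt}=O(n^{1/6}\log^6n)$, while every noise-adding mechanism has error $\Omega_{k,\ell}(n^{1/3})$.*

We therefore use the public data before introducing any randomness. Every vertex lies in exactly one bundle of $g$. Hence, for any vectors $u_v\in\mathbb R^d$ indexed by the vertices,
$$F(g)=F_0+\sum_{e\in g}h(e),\qquad\text{where}\quad h(e)=f(e)-\sum_{v\in e}u_v,\quad F_0=\sum_vu_v. \tag{1}$$
We now choose the vectors $u_v$.

A *context* $c$ is a reviewer $j$ with $\ell_j-1$ reviews of distinct papers. If $c$ contains no review of the paper of review $a$, then adding $a$ gives a bundle $c+a$.

To draw a context or bundle *at random*, with some reviewers and papers excluded, first pick an allowed reviewer uniformly, unless the reviewer is prescribed. Then pick reviews one at a time, uniformly among those whose paper is neither excluded nor already used.

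For reviews $a,b$, let
$$\Delta_c(a,b)=f(c+a)-f(c+b),\qquad \Delta(a,b)=\mathbb E_c\,\Delta_c(a,b),$$
where the random context excludes the papers of $a$ and $b$. For each review $a$ and each reviewer $j$, set
$$u_a=\mathbb E_b\,\Delta(a,b),\qquad u_j=\mathbb E_T\Big[f(j,T)-\sum_{a\in T}u_a\Big].$$
Here $b$ is a uniform review and $(j,T)$ is a random bundle of $j$. We call the resulting $h$ the *centered workload*. Each of its values is a combination of swaps that are well spread over the conference.

**Lemma 4.2.** *Let $h$ be the centered workload. There are a constant $C_1=C_1(\ell)\ge1$ and weights $\lambda_{e,\sigma}\ge0$ such that, for every bundle $e$ and every vertex $v\notin e$,*
$$h(e)=\sum_\sigma\lambda_{e,\sigma}F(\sigma),\qquad\sum_\sigma\lambda_{e,\sigma}\le C_1,\qquad\sum_{\sigma\ni v}\lambda_{e,\sigma}\le\frac{C_1}{n}.$$

Next, we relax assignments to *fractional partial assignments*:
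$$\mathcal Q=\Big\{p\in\mathbb R_{\ge0}^{\mathcal E}:\ \sum_{e\ni v}p_e\le1\text{ for every vertex }v\Big\},\qquad \mathcal Q_\rho=\{p\in\mathcal Q:\|p\|_1\le\rho\}.$$
Note that $\mathcal Q=\mathcal Q_n$, and that decreasing coordinates toward zero preserves membership in $\mathcal Q$. We write $p(S)=\sum_{e\in S}p_e$.

### 4.2 A Lower Bound for All Mechanisms

For $J\subseteq[d]$, a subscript $J$ denotes restriction to the coordinates in $J$. For any function $h:\mathcal E\to\mathbb R^d$, define
$$\Psi(h)=\max\ \frac1D\sum_ep_e\langle z_e,h_J(e)\rangle. \tag{2}$$
The maximum is over sets $J$ of size $1\le D\le n$, points $p\in\mathcal Q_{Ds}$, and vectors $z_e\in\mathbb R^J$ satisfying
$$\|z_e\|_2\le1,\qquad\sum_ep_ez_ez_e^\top\preceq sI .$$
Informally, an adversary picks $D$ statistics and a fractional set of at most $D/\varepsilon$ bundles. It then perturbs these bundles so that no direction is carried by more than $1/\varepsilon$ of them.

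**Theorem 4.3.** *For the centered workload, $\Psi(h)=O(\sqrt{\log n})\cdot\mathrm{Opt}$.*

The proof uses Lemma 4.2 to round $p$ to a family of disjoint swaps. Only a constant fraction of the objective in (2) needs to survive the rounding. This is why the hardness of optimizing over assignments causes no difficulty.

### 4.3 An Efficient Algorithm

#### 4.3.1 High-level idea behind the algorithm

The algorithm maintains a hypothesis $p\in\mathcal Q$ and repeats three steps.

I. Split the workload into a part that Gaussian noise answers accurately and a remainder with small second moment under $p$.

II. Privately look for a statistic whose remainder is answered badly by $p$.

III. If one is found, update $p$. Otherwise answer the remainder from $p$ and the other part with Gaussian noise.

There may be many updates, but each bundle pays privacy only for its own contribution to them. Bundles that exhaust their budget are deferred to a later level. We show that at most half of the remaining true bundles are deferred at each level.

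#### 4.3.2 Full algorithm description

Set $L=\lceil\log_2n\rceil+1$, $K=1+\ln(2M)$, $R=\lfloor2nK\rfloor+1$, and
$$\eta=\frac{\varepsilon}{30\sqrt{KL\ln(1/\delta)}+16\ln(1/\delta)},\qquad \Gamma=\frac{\ln\big((2d+1)RLn^2\big)}{\eta}.$$
We view each coordinate $h_i$ as a vector in $\mathbb R^{\mathcal E}$. Products, squares and absolute values of such vectors are entrywise.

**Clipping.** By linear programming, compute
$$\tau_0=\frac1s\max_{i\in[d]}\ \max_{p\in\mathcal Q_s}\langle|h_i|,p\rangle .$$
Let $\bar h$ be $h$ with its entries clipped to $[-\tau_0,\tau_0]$.

**Splitting.** The following lemma supplies Step I. Its procedure does not need to know $\Psi(h)$.

**Lemma 4.4.** *Given $p\in\mathcal Q$, a deterministic polynomial-time procedure finds vectors $\alpha_i$ and $\beta_e$, remainders $B_i\in\mathbb R^{\mathcal E}$, and a number $\tau$ such that, for all $i$ and $e$,*
$$\bar h_i(e)=\langle\alpha_i,\beta_e\rangle+B_i(e),$$
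$$\|\alpha_i\|_2\le\tau,\qquad\|\beta_e\|_2\le1,\qquad|B_i(e)|\le2\tau,\qquad\langle B_i^2,p\rangle\le s\tau^2 .$$
*Moreover, $\tau_0\le\tau\le\tau_*$, where $\tau_*=6L^{5/2}\Psi(h)/s$.*

**Learning.** Let $\operatorname{Ent}(p)=\sum_ep_e(1-\ln p_e)$.

> **Algorithm 1.** Compute $h$, $F_0$, $\tau_0$ and $\bar h$. Set $y=F_0$ and $Y=\mathcal E$. If $\tau_0=0$, output $y$ and halt.
>
> For each level $r=0,\dots,L-1$, set $\rho=n/2^r$, $W=Y$ and $G=w=0\in\mathbb R^{\mathcal E}$. Then perform at most $R$ rounds of the following.
>
> 1. Deterministically compute $p\in\mathcal Q_\rho$ within $\ell_1$ distance $1/10$ of the maximizer of $\langle G,\cdot\rangle+\operatorname{Ent}(\cdot)$ over $\mathcal Q_\rho$.
> 2. Apply Lemma 4.4 to $p$.
> 3. Form the $2d$ *tests* $q=\pm\mathbf 1_WB_i/(4\tau)$, with scores $\langle q,x-p\rangle$. Add an option *stop* with score $2\Gamma$. Draw one option with probability proportional to $\exp(\eta\cdot\text{score})$.
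> 4. If a test $q$ is drawn, add $q+q^2$ to $G$ and add $q^2$ to $w$. Delete from $W$ every bundle with $w_e>2K$.
> 5. If *stop* is drawn, compute $V=\sum_{e\in W}x_e\beta_e+Z$, where $Z\sim N(0,\eta^{-2}I)$. Add $\langle\alpha_i,V\rangle+\langle\mathbf 1_WB_i,p\rangle$ to each $y_i$. Replace $Y$ by $Y\setminus W$ and end the level.
>
> After the last level, output $y$.

#### 4.3.3 An example

When $k=\ell=1$, an assignment is a permutation and each $f_i$ is a square matrix. Centering subtracts the row and column means and adds back the overall mean. The polytope $\mathcal Q$ consists of the doubly substochastic matrices.

For the problem of [1], with any loads and with weights in $[0,1]$, take the statistics that count reviewers whose mean weight is at most $t/n$, for $t=0,\dots,n$. Suppose the released counts have maximum error $E$. Making them monotone and integral gives a sorted vector within $\ell_1$ distance $E+2$ of the true one, and hence total squared error at most $E+2$.

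The tree mechanism [27] already achieves $E=\operatorname{polylog}(n/\delta)/\varepsilon$ for such counts. Our theorem adds that the counts are nearly optimal for each particular table of reviews, and that the same holds for every other workload.

#### 4.3.4 Guarantees of the algorithm

Running time counts real arithmetic operations, evaluations of elementary functions, and exact random draws.

**Theorem 4.5.** *Algorithm 1 is $(\varepsilon,\delta)$-private. For fixed $\ell$, it runs in time polynomial in $n$ and $d$.*

**Theorem 4.6.** *When run with any $h$ and $F_0$ satisfying (1), Algorithm 1 has error $O(\log^6(nd/\delta))\cdot\Psi(h)$.*

Combining these with the lower bound gives the main result.

**Theorem 4.7.** *Consider any public data with $n\ge10k\ell$, any workload, any $0<\varepsilon\le1$ and any $0<\delta\le\varepsilon^2/10$. Let $h$ be the centered workload and let $\mathcal A$ be Algorithm 1. For a constant $C$ depending only on $\ell$,*
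$$\frac{\Psi(h)}{C\sqrt{\log n}}\ \le\ \mathrm{Opt}\ \le\ \operatorname{err}(\mathcal A)\ \le\ C\log^6\!\Big(\frac{nd}{\delta}\Big)\,\Psi(h).$$
*In particular, $\operatorname{err}(\mathcal A)=O(\log^7(nd/\delta))\cdot\mathrm{Opt}$. If $F_i$ takes the same value on all assignments, then $\mathcal A$ reports that value exactly.*

Thus Algorithm 1 meets G1–G4. For histograms of reviewer means, the last assertion covers the three exactness axioms of [1].

## 5 Discussion and Future Work

For aggregate statistics and maximum error, the best use of the public reviews can be approached in polynomial time. In general, this requires more than post-processing noisy sums.

Several questions remain. First, the logarithmic factors are large and the running time is exponential in $\ell$, as it is in [1]. We have not tested the algorithm on data. Second, our optimality guarantee concerns maximum error with $\delta>0$. It does not settle the corresponding questions for total squared error or for pure privacy. Third, our benchmark must be accurate on all assignments. If public conflicts of interest rule out many of them, the algorithm remains private and keeps its error bound, but a better mechanism may exist.

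## References

[1] W. Ding, N. B. Shah, W. Wang. On the privacy-utility tradeoff in peer-review data analysis. arXiv:2006.16385, 2020.

[2] A. Tomkins, M. Zhang, W. Heavlin. Reviewer bias in single- versus double-blind peer review. PNAS, 2017.

[3] S. Jecmen et al. Mitigating manipulation in peer review via randomized reviewer assignments. NeurIPS, 2020.

[4] A. Goldberg, G. Fanti, N. B. Shah. Batching of tasks by users of pseudonymous forums: Anonymity compromise and protection. arXiv:2211.12686, 2022.

[5] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[6] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC, 2013.

[7] A. Nikolov. An improved private mechanism for small databases. arXiv:1505.00244, 2015.

[8] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA, 2019.

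[9] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.

[10] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. STOC, 2026.

[11] A. Nikolov, H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

[12] D. Kifer, A. Machanavajjhala. No free lunch in data privacy. SIGMOD, 2011.

[13] X. He, A. Machanavajjhala, B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. SIGMOD, 2014.

[14] J. Gao, R. Gong, F.-Y. Yu. Subspace differential privacy. arXiv:2108.11527, 2021.

[15] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[16] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[17] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA, 2010.

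[18] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT, 2021.

[19] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.

[20] B. Ghazi et al. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

[21] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. Constructive Approximation, 2013.

[22] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[23] T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.

[24] X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. STOC, 2025.

[25] M. Gromov. Singularities, expanders and topology of maps, Part 2. Geometric and Functional Analysis, 2010.

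[26] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS, 2008.

[27] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.

[28] J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.

## A Appendix: Proofs

### A.1 Proof of Proposition 4.1

**The workload.** Fix an assignment $g_0$. Each of its bundles shares a paper with at most $\ell(k-1)$ others. So we can greedily choose at least $n/(k\ell)$ of its bundles with no paper in common between any two. Mark one review in each.

Take $r=\Theta_{k,\ell}(n^{1/3})$ and a power of two $b\in[100r^2,200r^2)$ with $r(b+1)\le n/(k\ell)$. From the chosen bundles, form $r$ disjoint groups, each with one leader and $b$ partners.

For $a\in[b]^r$, obtain $g(a)$ from $g_0$ by swapping, in each group $t$, the marked reviews of the leader and of partner $a_t$. Call the leader's new bundle $e_{t,a_t}$.

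Let $H$ be the $b\times b$ Walsh–Hadamard matrix. For each of its $b-1$ nonconstant rows $i$, set $f_i(e_{t,m})=H_{im}$, and set $f_i=0$ on all other bundles.

**Upper bound.** We apply Theorem 4.6, whose proof does not use this proposition, with $h=f$ and $F_0=0$. Here $s=1$. In (2) we have $\sum_ep_e\|z_e\|_2^2\le D$. Also $\sum_ep_e\|f_J(e)\|_2^2\le rD$, because $f$ is supported on bundles of $r$ reviewers. By Cauchy–Schwarz, $\Psi(f)\le\sqrt r$. Hence $\mathrm{Opt}=O(n^{1/6}\log^6n)$.

**Lower bound.** Consider a noise-adding mechanism. On input $g(a)$, its private vector is, up to a fixed shift, $Z+\sum_tv_{t,a_t}$ for some vectors $v_{t,m}$.

Let $P_0$ and $P_{t,m}$ be the densities of $Z$ and $Z+v_{t,m}$ with respect to a common measure. These correspond to neighboring assignments. So we can write $P_{t,m}=P'_{t,m}+P''_{t,m}$, with both parts nonnegative, $P'_{t,m}\le\exp(1)P_0$ and $\int P''_{t,m}\le\delta$. For a uniform nonconstant row $i$, orthogonality gives, pointwise,
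$$\mathbb E_i\Big|\sum_mH_{im}P'_{t,m}\Big|\le\Big(\frac b{b-1}\sum_m(P'_{t,m})^2\Big)^{1/2}\le3\sqrt b\,P_0 .$$
Some row $i$ therefore satisfies
$$\sum_{t=1}^r\frac1b\int\Big|\sum_mH_{im}P_{t,m}\Big|\le r\Big(\frac3{\sqrt b}+\delta\Big)\le\frac12 .$$

Consider two priors. The first draws the $a_t$ independently and uniformly from $\{m:H_{im}=1\}$, and the second from $\{m:H_{im}=-1\}$. The $t$th term above is the total variation distance between the two laws of $Z+v_{t,a_t}$. Adding independent vectors and post-processing cannot increase this distance. Changing one coordinate at a time, we conclude that the two output laws are at distance at most $1/2$.

But $F_i=r$ under the first prior and $F_i=-r$ under the second. Under one of them, the error is at least $r$ with probability at least $1/4$. Thus $\operatorname{err}\ge r/2$. ∎

### A.2 Proof of Lemma 4.2

For a vertex set $U$, call a vector *$U$-local* if it equals $\sum_\sigma\lambda_\sigma F(\sigma)$ for weights $\lambda_\sigma\ge0$ with
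$$\sum_\sigma\lambda_\sigma=O(1),\qquad \sum_{\sigma\ni v}\lambda_\sigma=O(1/n)\quad\text{for all }v\notin U.$$
We must show that $h(e)$ is $e$-local.

Negatives of $U$-local vectors are $U$-local, since swaps can be reversed. So are sums of $O(1)$ such vectors.

Call a random vertex set *spread* if it contains each vertex with probability $O(1/n)$. Suppose $U'$ is spread and a random vector is always $(U\cup U')$-local, with uniform constants. Then its expectation is $U$-local, because the expected weight on any $v\notin U$ is $O(\Pr[v\in U'])+O(1/n)$.

Every random draw below excludes at most two reviewers and $3\ell$ papers. There are at least $n$ reviews, so each review is picked from at least $n-4k\ell\ge n/2$ candidates. The randomly drawn vertices are therefore spread.

**Step 1: $\Delta_c(a,b)-\Delta(a,b)$ is $(c\cup\{a,b\})$-local.** This is trivial if $a=b$. Otherwise, draw $c'$ as in the definition of $\Delta(a,b)$. Then draw $c''$ excluding the reviewers and papers of $c$ and $c'$, and the papers of $a$ and $b$.

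The difference $\Delta_c(a,b)-\Delta_{c''}(a,b)$ equals $F(\sigma)$ for the swap from $\{c+b,\ c''+a\}$ to $\{c+a,\ c''+b\}$. Likewise, $\Delta_{c''}(a,b)-\Delta_{c'}(a,b)$ comes from one swap. Add the two differences and take expectations.

**Step 2: $h(c+a)-h(c+a')$ is $(c\cup\{a,a'\})$-local.** Draw a uniform review $b$, and then a context $c'$ excluding the papers of $a,a',b$. Write $E_c=\Delta_c-\Delta$. Since $\Delta_{c'}(a,a')=\Delta_{c'}(a,b)-\Delta_{c'}(a',b)$,
$$\Delta_c(a,a')-\Delta(a,b)+\Delta(a',b)=E_c(a,a')-E_{c'}(a,a')+E_{c'}(a,b)-E_{c'}(a',b).$$
The left side has expectation $\Delta_c(a,a')-u_a+u_{a'}=h(c+a)-h(c+a')$. Step 1 applies to each term on the right, and $c'\cup\{b\}$ is spread.

**Step 3: $h(e)$ is $e$-local.** Let $e=(j,T)$. Draw a random bundle $(j,T')$. By the choice of $u_j$, we have $\mathbb E\,h(j,T')=0$. Draw $(j,T'')$ excluding the papers of $T$ and $T'$.

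Pass from $T$ to $T''$ and then to $T'$, replacing one review at a time. Every intermediate set gives a bundle. By Step 2, $h(j,T)-h(j,T')$ is $(e\cup T'\cup T'')$-local. Taking expectations finishes the proof. ∎

### A.3 Proof of Theorem 4.3

We first establish three lemmas.

**Lemma A.1.** *Suppose a family of disjoint bundles leaves more than $k\ell$ reviewers uncovered. Then it extends to an assignment.*

*Proof.* Deal the remaining reviews to the remaining reviewers according to their loads. Suppose reviewer $j$ holds two reviews of one paper. At most $k\ell$ reviewers, including $j$, hold reviews of the papers held by $j$. So some remaining reviewer $j'$ holds none of them. Exchange one of the two clashing reviews with any review of $j'$. This reduces the number of clashing pairs, and we repeat until there are none. ∎

**Lemma A.2.** *Let $P,P'$ be the output laws of an $(\varepsilon,\delta)$-private mechanism on two neighbors. For any real function $X$ of the output and any numbers $m,m'$,*
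$$|\mathbb E_PX-\mathbb E_{P'}X|\le12\varepsilon A,\qquad\text{where } A^2=\mathbb E_P(X-m)^2+\mathbb E_{P'}(X-m')^2<\infty .$$

*Proof.* Identify the laws with densities. Privacy gives $\int\min(P,P')\ge(1-\delta)\exp(-\varepsilon)\ge0.33$. Integrating the inequality $(m-m')^2\le2(X-m)^2+2(X-m')^2$ against $\min(P,P')$ yields $(m-m')^2\le7A^2$. Hence
$$\int(X-m)^2(P+P')\le16A^2 .$$

Privacy also gives $|P-P'|\le2\varepsilon\min(P,P')+\zeta$ for some $\zeta$ with $0\le\zeta\le P+P'$ and $\int\zeta\le2\delta$. Therefore
$$\int\frac{(P-P')^2}{P+P'}\le4\varepsilon^2+4\delta\le9\varepsilon^2 .$$
Now apply Cauchy–Schwarz to $\int(X-m)(P-P')$. ∎

**Lemma A.3.** *Let $\sigma_1,\dots,\sigma_r$ be vertex-disjoint swaps that leave more than $k\ell$ reviewers uncovered. Let $|J|=D$, let $z_1,\dots,z_r\in\mathbb R^J$ have norm at most $1$, and put $\nu=\|\sum_tz_tz_t^\top\|_{\rm op}$. Every $(\varepsilon,\delta)$-private mechanism $\mathcal A$ satisfies*
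$$\sum_t|\langle z_t,F_J(\sigma_t)\rangle|\le7\big(D+6\varepsilon\sqrt{rD\nu}\big)\operatorname{err}(\mathcal A).$$

*Proof.* Assume the error is finite. Reverse swaps as needed so that $a_t=\langle z_t,F_J(\sigma_t)\rangle\ge0$. By Lemma A.1, the starting bundles of the swaps extend to an assignment. For $\xi\in\{0,1\}^r$, let $g(\xi)$ result from performing the swaps with $\xi_t=1$.

Draw $\theta\sim N(0,I_D)$. Given $\theta$, draw independent bits with
$$\Pr[\xi_t=1\mid\theta]=\tfrac12+\tfrac14\sin\langle z_t,\theta\rangle .$$
For any function $\Xi:\{0,1\}^r\to\mathbb R^J$, Gaussian integration by parts gives
$$\mathbb E\langle\theta,\Xi(\xi)\rangle=\frac14\sum_t\mathbb E\Big[\cos\langle z_t,\theta\rangle\,\big\langle z_t,\Xi(\xi^{t\to1})-\Xi(\xi^{t\to0})\big\rangle\Big]. \tag{3}$$
Here $\xi^{t\to b}$ is $\xi$ with its $t$th bit set to $b$.

First take $\Xi(\xi)=F_J(g(\xi))$. Since $\mathbb E\cos\langle z_t,\theta\rangle\ge\exp(-1/2)$, the value of (3) is at least $\frac17\sum_ta_t$.

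Next take $\Xi(\xi)=\mathbb E[\mathcal A(g(\xi))_J\mid\xi]$, and let $N=\mathcal A(g(\xi))_J-F_J(g(\xi))$ be the error vector. Apply Lemma A.2 to the neighbors $g(\xi^{t\to0})$ and $g(\xi^{t\to1})$. Take $X$ to be the inner product of $z_t$ with the output, and take $m,m'$ to be the two true values of this inner product.

Given $\theta$ and the other bits, each value of $\xi_t$ has probability at least $1/4$. So the quantity $A^2$ of that lemma has expectation at most $4\,\mathbb E\langle z_t,N\rangle^2$. The value of (3) is then at most
$$6\varepsilon\sum_t\big(\mathbb E\langle z_t,N\rangle^2\big)^{1/2}\le6\varepsilon\big(r\nu\,\mathbb E\|N\|_2^2\big)^{1/2}\le6\varepsilon\sqrt{r\nu D}\,\operatorname{err}(\mathcal A).$$

The two values of (3) differ by $\mathbb E\langle\theta,N\rangle$. Since $\mathbb E[\|N\|_\infty\mid\theta]\le\operatorname{err}(\mathcal A)$ and $\mathbb E\|\theta\|_1\le D$, this difference is at most $D\operatorname{err}(\mathcal A)$ in absolute value. The claim follows. ∎

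**Rounding to disjoint swaps.** We now prove the theorem. Let $J,p,z$ attain the maximum in (2), and put $c_0=1/(8(\ell+1)C_1)$. Select each pair $(e,\sigma)$ independently with probability $c_0p_e\lambda_{e,\sigma}$. Give the pair the vector $z_e$ and the value $|\langle z_e,F_J(\sigma)\rangle|$. By Lemma 4.2, the expected total value of the selected pairs is at least $c_0D\Psi(h)$.

For any vertex $v$, the expected number of selected pairs whose swap contains $v$ is at most
$$c_0\Big(C_1\sum_{e\ni v}p_e+\frac{C_1}n\|p\|_1\Big)\le\frac1{4(\ell+1)} .$$
Discard every selected pair whose swap meets the swap of another selected pair. A swap has at most $2(\ell+1)$ vertices, so each pair, given that it is selected, survives with probability at least $1/2$.

There are at most $n/2$ survivors. Keep the more valuable half of them, rounded up. The kept swaps are disjoint and leave at least $n/2-1>k\ell$ reviewers uncovered. Their expected total value is at least $c_0D\Psi(h)/4$.

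Let $r$ and $\nu$ be the parameters of Lemma A.3 for the kept pairs. Both are at most the corresponding quantities for all selected pairs. In particular, $\mathbb Er\le Ds$.

To bound $\nu$, we use the matrix Chernoff bound [28, Theorem 5.1.1]. For independent positive semidefinite $D\times D$ matrices $X_t$ of norm at most $1$, it gives
$$\mathbb E\Big\|\sum_t X_t\Big\|_{\rm op}\le2\Big\|\sum_t\mathbb EX_t\Big\|_{\rm op}+\ln D .$$
Hence $\mathbb E\nu\le2s+\ln D$. Taking expectations in Lemma A.3 and using Cauchy–Schwarz,
$$\frac{c_0}4D\Psi(h)\le7D\big(1+6\sqrt{2+\varepsilon\ln D}\big)\operatorname{err}(\mathcal A).$$
Since $D\le n$ and $\mathcal A$ is arbitrary, the theorem follows. ∎

### A.4 Proof of Lemma 4.4

Write $\Psi=\Psi(h)$. Nothing in this proof requires $h$ to be centered.

**Step 1: clipping.** Taking $D=1$ and $z_e=\operatorname{sign}h_i(e)$ in (2) shows that $s\tau_0\le\Psi$.

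Fix $i$ and $p\in\mathcal Q$, and let $S=\{e:|h_i(e)|>\tau_0\}$. If $p(S)\ge s$, then scaling $p\mathbf 1_S$ down to mass $s$ contradicts the definition of $\tau_0$. So $p\mathbf 1_S\in\mathcal Q_s$, and
$$\langle|h_i-\bar h_i|,p\rangle\le s\tau_0\le\Psi\qquad\text{for all }p\in\mathcal Q. \tag{4}$$
Every coordinate of $z_e$ in (2) has absolute value at most $1$. Therefore $\Psi(\bar h)\le2\Psi$.

**Step 2: a bound on nuclear norms.** Let $H(J,p)$ be the matrix with entries $\sqrt{p_e}\,\bar h_i(e)$, for $i\in J$ and $p_e>0$. Let $\|\cdot\|_*$ denote the sum of the singular values. We claim that, for $|J|=D\le n$ and $p\in\mathcal Q_{Ds}$,
$$\|H(J,p)\|_*\le(1+4\lceil\log_2D\rceil)\,D\Psi/\sqrt s. \tag{5}$$

We use induction on $D$. For $D=1$, the left side is at most $\tau_0\sqrt s\le\Psi/\sqrt s$.

For $D\ge2$, choose a matrix $U$ with $\|U\|_{\rm op}\le1$ and $\langle U,H(J,p)\rangle=\|H(J,p)\|_*$. Let $U_e$ be its columns, and put $z_e=\frac12\sqrt{s/p_e}\,U_e$. Then $\sum_ep_ez_ez_e^\top\preceq\frac s4I$. Taking traces, the set $S=\{e:\|z_e\|_2>1\}$ satisfies
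$$p(S)\le Ds/4\le\lfloor D/2\rfloor s.$$

The vectors $z_e$ outside $S$ are feasible in (2). So the columns outside $S$ contribute to $\langle U,H(J,p)\rangle$ the amount
$$\frac2{\sqrt s}\sum_{e\notin S}p_e\langle z_e,\bar h_J(e)\rangle\le\frac{2D\Psi(\bar h)}{\sqrt s}\le\frac{4D\Psi}{\sqrt s}.$$
The columns in $S$ contribute at most $\|H(J,p\mathbf 1_S)\|_*$. Split $J$ into parts of sizes $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$. By the triangle inequality and induction, this contribution is at most $(4\lceil\log_2D\rceil-3)D\Psi/\sqrt s$. Adding the two contributions proves (5).

Put $\kappa=4L\Psi/s$. Suppose $p\in\mathcal Q$ has mass $\rho\ge Ds$. Applying (5) to $(Ds/\rho)p$ gives
$$\|H(J,p)\|_*\le\kappa\sqrt{\rho D}. \tag{6}$$

**Step 3: the procedure.** We work in stages, starting with $S=\operatorname{supp}p$. While $\rho=p(S)>s$, perform the following stage.

Let $D=\lfloor\rho/s\rfloor$, and give $\mathbb R^S$ the inner product weighted by $p$. For $t=1,\dots,D$, choose the row $\bar h_{i_t}$ farthest from the span of the previously chosen rows. Call this distance $\mu_t$, and let $\varphi_t$ be the normalized residual. Stop early if the distance is zero.

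The distances are nonincreasing and the $\varphi_t$ are orthonormal. Pair the first $t$ chosen rows with $\varphi_1,\dots,\varphi_t$. The duality between the nuclear and operator norms, together with (6), gives
$$t\mu_t\le\mu_1+\dots+\mu_t\le\kappa\sqrt{\rho t},\qquad\text{so}\qquad\mu_t^2\le\kappa^2\rho/t .$$

Let $m_{it}$ be the coefficient of $\bar h_i$ along $\varphi_t$. The greedy choice implies $\sum_{t'\ge t}m_{it'}^2\le\mu_t^2$ for every $i$ and $t$. Summing over $t$, we obtain
$$\sum_tt\,m_{it}^2\le\kappa^2\rho\sum_{t\le D}\frac1t\le\kappa^2\rho L.$$
Define
$$\alpha_i'=\Big(m_{it}\sqrt{2Lt/\rho}\Big)_t,\qquad\beta'_e=\Big(\varphi_t(e)\sqrt{\rho/(2Lt)}\Big)_t .$$
Then $\|\alpha_i'\|_2^2\le2\kappa^2L^2$ and $\sum_{e\in S}p_e\|\beta_e'\|_2^2\le\rho/2$. The function $e\mapsto\langle\alpha_i',\beta_e'\rangle$ is the projection of $\bar h_i$ onto the span of the $\varphi_t$. The residual has squared weighted norm at most $\kappa^2\rho/D\le2\kappa^2s$.

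Use this decomposition on the bundles of $S$ with $\|\beta'_e\|_2\le1$. The other bundles have mass at most $\rho/2$, and they form the next set $S$. There are therefore at most $L-1$ stages.

**Step 4: assembling the stages.** Let $\alpha_i$ be the concatenation of the vectors $\alpha'_i$ over all stages. Let $\beta_e$ equal $\beta_e'$ in the block of the stage that handled $e$, and zero in the other blocks. For bundles never handled, put $\beta_e=0$. These have total mass at most $s$. Define $B_i(e)=\bar h_i(e)-\langle\alpha_i,\beta_e\rangle$. Then
$$\|\alpha_i\|_2^2\le2\kappa^2L^3,\qquad\langle B_i^2,p\rangle\le2(L-1)\kappa^2s+\tau_0^2s\le2L\kappa^2s .$$

Finally, let $\tau$ be the largest of $\tau_0$, the norms $\|\alpha_i\|_2$, and the numbers $\sqrt{\langle B_i^2,p\rangle/s}$. Then $|B_i(e)|\le\tau_0+\tau\le2\tau$, and $\tau\le\sqrt2\,\kappa L^{3/2}\le\tau_*$. ∎

### A.5 Proof of Theorem 4.5

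**Privacy.** Consider the transcript of all drawn options and all vectors $V$. The hypotheses, splittings, tests and final output are functions of the transcript and the public data. It therefore suffices to show that the transcript is private.

Let $x,x'$ be neighbors. They differ in four coordinates. All expectations below are under $x$. Let $\Lambda$ be the likelihood ratio of the transcript under $x'$ relative to $x$. It is the product of the conditional likelihood ratios of the individual steps. Put $\gamma=4\ln(1/\delta)/\varepsilon$, so that $\gamma\ge2$ and $\gamma\eta\le1/4$.

Condition on the history before a selection. Let $a=\langle q,x'-x\rangle$ if test $q$ is drawn, and let $a=0$ if *stop* is drawn. Tests have entries in $[-\frac12,\frac12]$, so $|\gamma\eta a|\le\frac12$. By Jensen's inequality, the ratio for this step is
$$\Lambda_{\rm step}=\frac{\exp(\eta a)}{\mathbb E\exp(\eta a)}\le\exp(\eta a-\eta\,\mathbb Ea).$$
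Since $\exp(t-t^2)\le1+t$ for $|t|\le\frac12$,
$$\mathbb E\big[\Lambda_{\rm step}^\gamma\exp(-\gamma^2\eta^2a^2)\big]\le(1+\gamma\eta\,\mathbb Ea)\exp(-\gamma\eta\,\mathbb Ea)\le1. \tag{7}$$

Within a level, every bundle has $w_e\le2K+\frac14\le3K$, because tests vanish on deleted bundles. Also, $a^2$ is at most four times the sum of $q(e)^2$ over the four differing coordinates. So on every transcript, the sum of $a^2$ over all selections is at most $48KL$.

There are at most $L$ Gaussian steps. In each, the two means are at distance at most $4$, so $\mathbb E\Lambda_{\rm step}^\gamma\le\exp(8\gamma^2\eta^2)$. Combining this with (7) by successive conditioning gives
$$\mathbb E\Lambda^\gamma\le\exp(56KL\gamma^2\eta^2)\le1/\delta .$$
By Markov's inequality,
$$\Pr_{x'}[\Lambda>\exp(\varepsilon)]\le\exp(-(\gamma-1)\varepsilon)\,\mathbb E\Lambda^\gamma\le\delta .$$
This holds for both orderings of the neighbors, which proves privacy.

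**Running time.** Centering takes averages over $n^{O(\ell)}$ outcomes. Computing $\tau_0$ requires $d$ linear programs. There are at most $RL$ rounds, and each uses Lemma 4.4 and one concave maximization over $\mathcal Q_\rho$.

The objective of that maximization is $1$-strongly concave in the Euclidean norm. So a feasible point within $1/(200M)$ of the optimal value is within $\ell_1$ distance $1/10$ of the maximizer. Such a point can be found in polynomial time by convex programming. ∎

### A.6 Proof of Theorem 4.6

If $\tau_0=0$, then $h=0$, because the indicator of any single bundle lies in $\mathcal Q_s$. The output is then exact. So assume $\tau_0>0$.

Call an execution *good* if every drawn option has score within $\Gamma$ of the largest score in its round. A single draw fails this with probability at most $(2d+1)\exp(-\eta\Gamma)$. So an execution is good with probability at least $1-n^{-2}$. In a good execution:

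- every drawn test has score at least $\Gamma\ge s$;
- when *stop* is drawn, every test has score at most $3\Gamma$.

**Step 1: a potential function.** Fix a level, and define
$$\Phi(G)=\max_{p\in\mathcal Q_\rho}\ \langle G,p\rangle+\operatorname{Ent}(p).$$
We have $\operatorname{Ent}\ge0$ on $\mathcal Q$. Since $\frac12\le\rho\le M$, we also have $\Phi(0)\le\rho(1+\ln(M/\rho))\le\rho K$.

The maximizer $p^*$ has positive coordinates, because the entropy has infinite slope at zero. Its first-order optimality condition gives, for all $p'\in\mathcal Q_\rho$,
$$\langle G,p'\rangle+\operatorname{Ent}(p')\le\Phi(G)-\sum_e\Big(p'_e\ln\frac{p'_e}{p^*_e}-p'_e+p^*_e\Big).$$
Add $\langle G',p'\rangle$ to both sides, and maximize the right side over each $p'_e\ge0$ separately. This gives, for every $G'$,
$$\Phi(G+G')\le\Phi(G)+\sum_ep^*_e\big(\exp(G'_e)-1\big).$$

Take $G'=q+q^2$ for a test $q$. For $|t|\le\frac12$ we have $\exp(t+t^2)-1\le t+4t^2$. Lemma 4.4 gives $\langle q^2,p\rangle\le s/16$, and we know that $\|p-p^*\|_1\le1/10$. Hence
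$$\Phi(G+q+q^2)-\Phi(G)\le\langle q,p\rangle+\frac s4+\frac3{20}\le\langle q,p\rangle+\frac s2. \tag{8}$$

**Step 2: each level halves the remaining bundles.** Consider a good execution. Suppose that at the start of a level, $Y$ contains at most $\rho$ bundles of $g$. This holds at level $0$. Then $x\mathbf 1_Y\in\mathcal Q_\rho$. Since $G$ is supported on $Y$, it follows that $\Phi(G)\ge\langle G,x\rangle$.

Suppose tests $q_1,\dots,q_T$ have been drawn in this level, with hypotheses $p_1,\dots,p_T$. Summing (8) gives
$$\sum_t\langle q_t,x\rangle+\langle w,x\rangle=\langle G,x\rangle\le\rho K+\sum_t\langle q_t,p_t\rangle+\frac{Ts}2 .$$
Each score $\langle q_t,x-p_t\rangle$ is at least $s$, so
$$\frac{Ts}2+\langle w,x\rangle\le\rho K .$$

This has two consequences. First, $T\le2nK<R$, so the level ends by drawing *stop*. Second, at most $\rho/2$ bundles of $g$ have $w_e>2K$. These are exactly the bundles of $g$ that remain in $Y$.

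By induction, at most $n/2^L<1$ bundles of $g$ remain after the last level. So every bundle of $g$ lies in the final set $W$ of exactly one level.

**Step 3: adding the errors.** When a level stops, its contribution to $y_i$ is
$$\langle\mathbf 1_W\bar h_i,x\rangle+\langle\alpha_i,Z\rangle+\langle\mathbf 1_WB_i,p-x\rangle .$$
In a good execution, the first terms sum over the levels to $\langle\bar h_i,x\rangle$. By (4), this is within $\Psi(h)$ of $\langle h_i,x\rangle$. Each third term is at most $4\tau\cdot3\Gamma\le12\tau_*\Gamma$ in absolute value.

In any execution, the error apart from the Gaussian terms is at most $\Psi(h)+n\tau_0+4nL\tau_*$. Executions that are not good have probability at most $n^{-2}$. They therefore add at most $\Psi(h)+5L\tau_*$ to the root mean square error.

Conditionally on the past, each $\langle\alpha_i,Z\rangle$ is a centered Gaussian with standard deviation at most $\tau_*/\eta$. The maximum of their absolute values over $i$ has root mean square $O(\tau_*\sqrt{\ln 2d}/\eta)=O(\tau_*\Gamma)$.

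By Minkowski's inequality, the total error is $O(\Psi(h)+L\tau_*\Gamma)$. Finally, $L,K=O(\log n)$ and $\Gamma=O(s\log^{5/2}(nd/\delta))$. Substituting $\tau_*=6L^{5/2}\Psi(h)/s$ gives the bound $O(\log^6(nd/\delta))\,\Psi(h)$. ∎

### A.7 Proof of Theorem 4.7

The three inequalities follow from Theorems 4.3, 4.5 and 4.6, in that order.

Now suppose $F_i$ is constant on assignments. By Lemma A.1, every swap connects two assignments, so $F_i(\sigma)=0$ for all $\sigma$. Lemma 4.2 then gives $h_i=0$. The procedure of Lemma 4.4 always returns $\alpha_i=0$ and $B_i=0$ for a zero row. Hence $y_i$ keeps its initial value $(F_0)_i$, which equals $F_i(g)$ by (1). ∎
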